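# Sparse Semi-Norms for Projected Weighted Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projected Bellman equation may be formed with a semi-norm that neglects most states. We ask how many states must be kept for the equation to retain the positive definiteness on which temporal difference methods rely. Let $d$ be the dimension of the approximation subspace, and let $H$ be the effective horizon of the weighted Bellman mapping. We show that the worst-case answer has order exactly $d\min\{d,H\}$. That many states also suffice for convergence of projected value iteration and for an error bound like that of aggregation. Up to a logarithmic factor, they suffice for contraction.

For deterministic chains and $N$-step mappings the answer is smaller: it is $d\min\{d,\sqrt H\}$, up to a logarithmic factor. Finally, at a fixed lookahead, state-dependent weights can reduce the number of states from order $d^2$ to exactly $d$ in a particular problem, but they do not change the worst-case order.

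## 1 Overview

Yu and Bertsekas [YB12] enlarged the projected equation approach to policy evaluation in two directions. The Bellman mapping may be replaced by a state-dependent mixture of its powers, and the projection may use a semi-norm, so that states of weight zero contribute no equation. The second device identifies aggregation as a projected equation method. In aggregation with representative states, the equations at just $d$ states determine a $d$-dimensional approximation.

We ask what becomes of this economy when the subspace is arbitrary. *How many states must the semi-norm keep, and how does that number depend on the mapping?* Unique solvability is too weak a requirement, since $d$ states always achieve it (Section 2.1). We require instead one of the two properties behind the on-policy theory of temporal difference (TD) methods [TV97]. The weaker is monotonicity, meaning positive definiteness of the matrix of the projected equation. The stronger is contraction on the subspace.

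The closest earlier works obtain small sets of states through long simulations or assumptions on the features. Lattimore, Szepesvári and Weisz [LSW20] use $O(d\log\log d)$ states, at which they estimate the full costs by rollouts. Zanette et al. [ZLKB19] control error propagation when every feature vector is a convex combination of those at certain anchor states. The number of such anchors is not bounded in terms of $d$. Kolter [Kol11] gives a convex set of weightings that make the projected mapping a contraction, without seeking sparse ones. Ghosh and Bellemare [GB20] obtain stability by choosing the features.

General tools give two bounds for our question: $O(d^2)$ by Carathéodory's theorem, and $O(dH^2)$ by applying spectral sparsification [BSS12] to both sides of the contraction inequality. We know of no published lower bound beyond the trivial bound $d$. Our contributions are the following.

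- For monotonicity we determine the exact order, $d\min\{d,H\}$, for every choice of state-independent weights, including those of TD($\lambda$).
- For contraction we obtain the same order up to a logarithm, by keeping the states along selected trajectories.
- For deterministic chains we show that $\sqrt H$ replaces $H$, again up to a logarithm.
- We show that state-dependent weights can give a quadratic saving in a particular problem, and give at most a constant-factor saving in the worst case.

Section 2 states the results. Section 3 gives the constructions, and Section 4 gives lower bounds. Section 5 and Appendix A treat state-dependent weights.

## 2 Main Ideas

Fix a policy with a finite transition matrix $P$, one-stage cost vector $g$ and discount factor $\beta\in(0,1)$. Its cost vector $x^*$ is the fixed point of $Tx=g+\beta Px$.

### 2.1 Monotone and Contractive Semi-Norms

As in [YB12], each state $i$ has a probability distribution $\{c_{ik}\}$ over $k=1,2,\dots,\infty$, and $T^{(\mathbf c)}_i=\sum_kc_{ik}T^k_i$, with $T^\infty x\equiv x^*$. Thus $T^{(\mathbf c)}x=x^*+A(x-x^*)$, where
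$$A_{ij}=\sum_{k<\infty}c_{ik}\beta^k(P^k)_{ij}.$$
We say that $\mathbf c$ has *lookahead at most $N$* if $c_{ik}=0$ for all $k>N$. Define the *effective horizon* $H$ by
$$\alpha=\max_i\sum_jA_{ij},\qquad H=\frac1{1-\alpha}.$$
For $T^N$ it equals $H_N=1/(1-\beta^N)$. For TD($\lambda$) it equals $(1-\lambda\beta)/(1-\beta)$.

Let $S$ be a subspace of dimension $d$. For a vector $\xi\ge0$, let $\#\xi$ be the number of its positive components, and write
$$\langle u,v\rangle_\xi=\sum_i\xi_i\bar u_iv_i,\qquad \|v\|_\xi^2=\langle v,v\rangle_\xi,\qquad q_\xi(v)=\langle v,v-Av\rangle_\xi .$$
Vectors are real unless stated otherwise, and we do not normalize $\xi$. If $\|\cdot\|_\xi$ is a norm on $S$, it defines a projection $\Pi_\xi$ onto $S$. The *Regularity Condition* of [YB12] requires this, together with a unique solution $\bar x$ of $x=\Pi_\xi T^{(\mathbf c)}x$.

**Definition 2.1.** *The vector $\xi$ is* monotone *if $q_\xi(v)>0$ for all nonzero $v\in S$. It is* contractive *if $\|Av\|_\xi<\|v\|_\xi$ for all nonzero $v\in S$. It* fails *if $\|\cdot\|_\xi$ is not a norm on $S$, or if $q_\xi(v)<0$ for some $v\in S$.*

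A contractive $\xi$ makes $\Pi_\xi T^{(\mathbf c)}$ a $\|\cdot\|_\xi$-contraction on $S$, and this in turn implies monotonicity.

To interpret the definition, let the columns of $\Phi$ be a basis of $S$. The projected equation has matrix $C=\Phi'\operatorname{diag}(\xi)(I-A)\Phi$, and the mean TD iteration with stepsize $\gamma$ has matrix $I-\gamma C$.

- If $\xi$ is monotone, this iteration converges for small $\gamma$ in every basis. The Regularity Condition then holds for every subspace of $S$.
- If $q_\xi(v)<0$, a basis consisting of $v$ and sufficiently short vectors has $\operatorname{tr}C<0$. In that basis the iteration is unstable for every $\gamma>0$.

The Regularity Condition alone needs only $d$ states. Indeed, a monotone $\xi$ exists by Prop. 2.1 below. The Cauchy–Binet formula for $\det C\ne0$ then gives $d$ rows on which both $\Phi$ and $(I-A)\Phi$ are nonsingular.

### 2.2 The Number of States

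All implied constants are absolute, and none of the constructions depends on $g$.

**Proposition 2.1.** *Let $P,\mathbf c,S$ be arbitrary, and let $\nu$ be any probability vector for which $\|\cdot\|_\nu$ is a norm on $S$. There is a monotone $\xi$ with*
$$\#\xi\le25\,d\min\{d,H\}$$
*such that, for every $g$, the iterates $x_{t+1}=\Pi_\xi T^{(\mathbf c)}x_t$ converge to $\bar x$, and*
$$\|\bar x-x^*\|_\nu\le17H\min_{y\in S}\|x^*-y\|_\infty. \tag{2.1}$$

The bound (2.1) covers the neglected states as well. By the Kiefer–Wolfowitz theorem [KW60], some $\nu$ satisfies $\|v\|_\infty\le\sqrt d\,\|v\|_\nu$ on $S$. With this $\nu$, the proof gives a sup-norm error bound with factor $17\sqrt d\,H$.

**Proposition 2.2.**

(a) *For any $P,\mathbf c,S$, there is a contractive $\xi$ with*
$$\#\xi=O\big(d\min\{d,\,H\log(2dH)\}\big).$$

(b) *If $P$ is deterministic and $T^{(\mathbf c)}=T^N$, there is a contractive $\xi$ with*
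$$\#\xi=O\big(d\min\{d,\,\sqrt H\log(2dH)\}\big).$$

**Proposition 2.3.** *There is an absolute constant $\kappa>0$ such that the following hold for all $d,\beta,N$.*

(a) *For every state-independent $\mathbf c$, there are a symmetric $P$ and a $d$-dimensional $S$ for which every $\xi$ with $\#\xi<\kappa d\min\{d,H\}$ fails.*

(b) *For $T^{(\mathbf c)}=T^N$, there are a deterministic $P$ and a $d$-dimensional $S$ for which every $\xi$ with $\#\xi<\kappa d\min\{d,\sqrt H\}$ fails.*

(c) *There are a $P$ and a $d$-dimensional $S$ for which every $\xi$ with $\#\xi<\kappa d\min\{d,H_N\}$ fails, for every choice of state-dependent weights with lookahead at most $N$.*

Combining Prop. 2.1 for $T^N$ with Prop. 2.3(c) settles the joint choice of semi-norm and mapping.

**Corollary 2.1.** *Suppose that both $\xi$ and $\mathbf c$ may be chosen to suit $P$ and $S$, subject to lookahead at most $N$. The worst-case number of states needed for monotonicity is*
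$$\Theta\Big(d\min\Big\{d,\frac1{1-\beta^N}\Big\}\Big).$$

In particular, when $N\le1/(1-\beta)\le d$, the number of states times the lookahead has order $d/(1-\beta)$.

## 3 Constructions of Sparse Semi-Norms

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices.

### 3.1 Monotonicity and Approximation Error

We start from the dense vector $\sigma'=\nu'(I-A)^{-1}$, a weighting of the emphatic type [SMW16]. It satisfies $\sigma\ge\nu$ and $\sum_i\sigma_i\le H$. As in [HTMM16], the Cauchy–Schwarz inequality gives, for real or complex $v$,
$$\|Av\|_\sigma^2\le\alpha\sum_{i,j}\sigma_iA_{ij}|v_j|^2=\alpha\big(\|v\|_\sigma^2-\|v\|_\nu^2\big). \tag{3.1}$$

We use a rescaled form of [BSS12, Theorem 3.1]: if $\sum_ia_ia_i'=I$ in $\Re^m$ and $0<\epsilon<1$, there are $s_i\ge0$, at most $\lceil4m/\epsilon^2\rceil$ of them nonzero, with $\|\sum_is_ia_ia_i'-I\|\le\epsilon$.

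Accuracy of order $H^{-1/2}$ will suffice, because $q_\sigma(v)$ also controls $\|v-Av\|_\sigma^2$. Control of this kind is familiar in TD analysis; see, e.g., [LO21].

*Proof of Prop. 2.1.* Let $V=S+AS+\operatorname{span}\{\mathbf 1\}$, so that $\dim V\le3d$, and let $\epsilon^2=1/(2H)$. Restrict $V$ to the support of $\sigma$ and take a $\sigma$-orthonormal basis. Apply the cited theorem to its rows, multiplied by $\sqrt{\sigma_i}$. We obtain $\xi$ with $\#\xi\le25dH$ and
$$|\langle v,u\rangle_\xi-\langle v,u\rangle_\sigma|\le\epsilon\|v\|_\sigma\|u\|_\sigma \tag{3.2}$$
for all $u,v$ in the complex span of $V$. Alternatively, Carathéodory's theorem for cones reproduces the Gram matrix exactly with at most $3d(3d+1)/2\le6d^2$ states. We take the smaller of the two supports.

Let $v$ lie in the complex span of $S$, let $|\zeta|=1$, and put $u=v-\zeta Av$. Then
$$2\operatorname{Re}\langle v,u\rangle_\sigma=\|v\|_\sigma^2+\|u\|_\sigma^2-\|Av\|_\sigma^2.$$
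Using Eqs. (3.1), (3.2) and $2\epsilon\|v\|_\sigma\|u\|_\sigma\le\epsilon^2\|v\|_\sigma^2+\|u\|_\sigma^2$, we get
$$2\operatorname{Re}\langle v,v-\zeta Av\rangle_\xi\ge\frac1{2H}\|v\|_\sigma^2+\alpha\|v\|_\nu^2. \tag{3.3}$$
Taking $\zeta=1$ proves monotonicity. Varying $\zeta$ gives $|\langle v,Av\rangle_\xi|<\|v\|_\xi^2$ for $v\ne0$. Every nonzero eigenvalue of $\Pi_\xi A$ has the form $\langle v,Av\rangle_\xi/\|v\|_\xi^2$, so the iterates converge.

Now let $y\in S$, $\delta=\|x^*-y\|_\infty$ and $v=\bar x-y$. The projected equation gives $\langle v,(I-A)(\bar x-x^*)\rangle_\xi=0$. Hence
$$q_\xi(v)=\langle v,(I-A)(x^*-y)\rangle_\xi\le2\delta\|v\|_\xi\|\mathbf 1\|_\xi\le4\delta\sqrt H\,\|v\|_\sigma.$$
Therefore $2q_\xi(v)\le\frac1{4H}\|v\|_\sigma^2+64\delta^2H^2$. By Eq. (3.3) and $\sigma\ge\nu$,
$$\tfrac14\|v\|_\nu^2\le\tfrac{1-\alpha}4\|v\|_\sigma^2+\alpha\|v\|_\nu^2\le64\delta^2H^2.$$
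Thus $\|v\|_\nu\le16\delta H$, and Eq. (2.1) follows. □

### 3.2 Contraction by Sampling Trajectories

Let $\phi_i'$ and $\psi_i'$ be the $i$th rows of $\Phi$ and $A\Phi$, and set
$$X_i=\phi_i\phi_i'-\psi_i\psi_i',\qquad M(\xi)=\sum_i\xi_iX_i.$$
Then $\xi$ is contractive if and only if $M(\xi)\succ0$. By Eq. (3.1), $M(\sigma)\succ0$, so $d(d+1)/2$ states always suffice by Carathéodory's theorem. It remains to prove the bounds of Prop. 2.2 that involve $H$.

We increase a determinant greedily, as in sequential experimental design [Wyn70]. Each step adds a whole trajectory, along which the indefinite terms $X_i$ largely cancel.

**Lemma 3.1.** *Let $L=\lceil H\rceil$. For any basis $\Phi$, there is a $w\ge0$ with $\#w\le L$ and $\sum_iw_i\le L/\max_i|\phi_i|^2$, such that*
$$I+M(w)\succ0,\qquad\log\det(I+M(w))\ge1/400.$$

*Proof.* Consider a Markov chain $\{i_t\}$ with transition probabilities $A_{ij}$. The remaining probability goes to an extra absorbing state, at which $\phi=\psi=0$. The vectors $\eta_{t+1}=\phi_{i_{t+1}}-\psi_{i_t}$ are martingale differences, so
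$$J_i:=\mathbb E_i\sum_{t\ge0}\operatorname{tr}X_{i_t}=|\phi_i|^2+\mathbb E_i\sum_{t\ge1}|\eta_t|^2.$$
The assertion is invariant under scalar rescaling of $\Phi$. We may therefore assume $\max_iJ_i=J_j=1$. Then $|\phi_i|,|\psi_i|\le1$ for all $i$.

Start the chain at $j$, and let $X=\sum_{t<L}X_{i_t}$. We have
$$\mathbb E\operatorname{tr}X=J_j-(A^LJ)_j\ge1-\alpha^L\ge\tfrac12.$$
With $W=\sum_{t<L}\psi_{i_t}\eta_{t+1}'$, we also have
$$X=\Big(\phi_j\phi_j'+\sum_{t=1}^L\eta_t\eta_t'\Big)-\phi_{i_L}\phi_{i_L}'+W+W'.$$
The matrix in parentheses is positive semidefinite, with expected trace at most 1. Orthogonality of martingale differences gives
$$\mathbb E\|W\|_F^2=\mathbb E\sum_{t<L}|\psi_{i_t}|^2|\eta_{t+1}|^2\le1.$$
Hence $\mathbb E\|X\|_F\le4$, and some trajectory satisfies $\operatorname{tr}X\ge(1+\|X\|_F)/10$.

For this trajectory, let $s=1/(20(1+\|X\|_F))$, and let $w_i$ be $s$ times the number of visits to $i$ before time $L$. Then $\#w\le L$, $\sum_iw_i\le L$, and $M(w)=sX$ has Frobenius norm at most $1/20$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
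$$\log\det(I+sX)\ge s\operatorname{tr}X-s^2\|X\|_F^2\ge\tfrac1{200}-\tfrac1{400}.\qquad\square$$

*Proof of Prop. 2.2(a).* Choose $d$ rows of $\Phi$ with largest absolute determinant, and change basis so that they become the coordinate vectors. By Cramer's rule, $|\phi_i|^2\le d$ for all $i$.

Start with $\xi^0=0$, and write $Y_k=I+M(\xi^k)$. Suppose that $Y_k\succ0$ but $\xi^k$ is not contractive. Then $\operatorname{tr}Y_k^{-1}\ge1$, so some row of $\Phi Y_k^{-1/2}$ has squared norm at least $1/d$. Apply Lemma 3.1 in the basis $\Phi Y_k^{-1/2}$, and put $\xi^{k+1}=\xi^k+w$. This adds at most $L$ states and total weight at most $dL$. It keeps $Y_{k+1}\succ0$ and increases the log-determinant by at least $1/400$.

If $k$ steps are performed, then
$$e^{k/400}\le\det Y_k\le(\operatorname{tr}Y_k/d)^d\le(1+kdL)^d.$$
With $s=k/d$, this implies $e^{s/400}\le(1+s)d^2L$, so $s=O(\log(2dH))$. The procedure therefore stops at a contractive vector with $O(dH\log(2dH))$ states. □

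### 3.3 Deterministic Chains

Suppose the features along a trajectory of length $L$ lie close to an $r$-dimensional subspace. Its contribution can then be approximately reproduced by $\min\{L,(r+1)^2\}\le(r+1)\sqrt L$ states. We need trajectories that together give contraction and whose dimensions $r$ add up to $O(d)$. We find them by maximizing a determinant with a concave power penalty. The variational problem resembles that of Lewis [Lew78], but we use its global optimality to count eigenvalues.

*Proof of Prop. 2.2(b).* Here $\psi_i=\alpha\phi_{f(i)}$ for some map $f$. Let $p\ge4$ be a sufficiently large absolute multiple of $\log(2dH)$, and let $L=\lceil H(p\log(ed)+\log(4H))\rceil$. Then $L=O(H\log^2(2dH))$, and
$$\alpha^L(ed)^p\le\frac1{4H},\qquad16e\,dL\,e^{-p/4}\le\frac1{4H}. \tag{3.4}$$

*Step 1: selecting trajectories.* Let $G_i=\sum_{t=0}^L\alpha^t\phi_{f^t(i)}\phi_{f^t(i)}'$, and maximize over $w\ge0$ the function
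$$\log\det\Big(\sum_iw_iG_i\Big)-p\sum_iw_i^{1/p}.$$
It is upper semicontinuous, finite at $w=\mathbf 1$, and tends to $-\infty$ as $|w|\to\infty$. So a maximizer $w$ exists. A change of basis only adds a constant to the function, and we may assume $\sum_iw_iG_i=I$.

Let $E=\{i:w_i>0\}$ and $\ell_i=w_i\operatorname{tr}G_i$. Differentiation gives $\ell_i=w_i^{1/p}$ on $E$. Hence
$$\sum_i\ell_i=d,\qquad\sum_iw_i\le d^p.$$
Increasing any one component $w_i$ by $s>0$ cannot improve the objective. By subadditivity of $x^{1/p}$,
$$\log\det(I+sG_i)\le ps^{1/p}\qquad\text{for every state }i.$$
Taking $s=1$ shows that $|\phi_i|^2\le e^p$ for every $i$. Taking $s=e^pw_i$ shows that
$$\log\det(I+e^pw_iG_i)\le ep\,\ell_i,\qquad i\in E. \tag{3.5}$$

Let $r_i$ be the number of eigenvalues of $w_iG_i$ that exceed $e^{-p/2}$. Each contributes at least $p/2$ to the left side of Eq. (3.5), so $r_i\le2e\ell_i$.

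Equation (3.5) also gives $\log(1+e^p\ell_i)\le ep\ell_i$. The concave function $\log(1+e^p\ell)-ep\ell$ vanishes at 0 and is positive at $1/(2e)$, because $p\ge4$. Therefore $\ell_i>1/(2e)$ on $E$, and
$$|E|\le2ed,\qquad\sum_{i\in E}(r_i+1)\le4ed. \tag{3.6}$$

*Step 2: telescoping.* For $i\in E$, put
$$u_{it}=\sqrt{w_i\alpha^t}\,\phi_{f^t(i)},\qquad Z_{it}=w_i\alpha^tX_{f^t(i)}=u_{it}u_{it}'-\alpha u_{i,t+1}u_{i,t+1}'.$$
Then $\sum_{t<L}Z_{it}\succeq(1-\alpha)w_iG_i-u_{iL}u_{iL}'$. By Step 1, $\sum_i|u_{iL}|^2\le\alpha^L(ed)^p$. Thus Eq. (3.4) gives
$$\sum_{i\in E}\sum_{t<L}Z_{it}\succeq\frac3{4H}I. \tag{3.7}$$

*Step 3: thinning each trajectory.* Let $Q_i$ be the orthogonal projection onto the span of the eigenvectors counted by $r_i$. For $t\le L$ we have $u_{it}u_{it}'\preceq w_iG_i\preceq I$. Hence $|u_{it}|\le1$ and $|(I-Q_i)u_{it}|\le e^{-p/4}$, and so
$$\|Z_{it}-Q_iZ_{it}Q_i\|\le4e^{-p/4},\qquad t<L.$$
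By Carathéodory's theorem, there are $s_{it}\ge0$ with $\sum_{t<L}s_{it}=L$, at most $r_i(r_i+1)/2+1$ of them nonzero, such that $\sum_{t<L}(s_{it}-1)Q_iZ_{it}Q_i=0$. It follows that
$$\Big\|\sum_{t<L}(s_{it}-1)Z_{it}\Big\|\le8Le^{-p/4}.$$

Form $\xi$ by adding weight $s_{it}w_i\alpha^t$ at state $f^t(i)$, for each $i\in E$ and $t<L$. Equations (3.4), (3.6) and (3.7) give $M(\xi)\succeq I/(2H)$. Finally,
$$\#\xi\le\sum_{i\in E}\min\{L,(r_i+1)^2\}\le4ed\sqrt L=O\big(d\sqrt H\log(2dH)\big).\qquad\square$$

## 4 Lower Bounds for State-Independent Weights

Two reductions apply to all parts of Prop. 2.3.

First, every $\xi$ with $\#\xi<d$ fails. After decreasing $\kappa$, we may therefore assume that the minimum in each bound exceeds any fixed constant.

Second, we may take disjoint unions of chains, with the direct sum of their subspaces. If $\xi$ does not fail on the union, its restriction does not fail on any component, so lower bounds add. Isolated absorbing states, with their indicator functions, raise the dimension to exactly $d$ when necessary.

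The proofs in this section use the fact that eigenvectors with very different eigenvalues must be nearly orthogonal under $\xi$.

**Lemma 4.1.** *Suppose $q_\xi\ge0$ on $S$. Let $u,v$ lie in the complex span of $S$, with $(I-A)u=\mu u$ and $(I-A)v=\tau v$. Then*
$$|\bar\mu+\tau|^2\,|\langle u,v\rangle_\xi|^2\le4\operatorname{Re}\mu\,\operatorname{Re}\tau\;\|u\|_\xi^2\|v\|_\xi^2.$$

*Proof.* The Hermitian form $\operatorname{Re}\langle x,(I-A)x\rangle_\xi=q_\xi(\operatorname{Re}x)+q_\xi(\operatorname{Im}x)$ is nonnegative. Its matrix on the pair $u,v$ has diagonal entries $\operatorname{Re}\mu\,\|u\|_\xi^2$ and $\operatorname{Re}\tau\,\|v\|_\xi^2$, and off-diagonal entry $\frac12(\bar\mu+\tau)\langle u,v\rangle_\xi$. The assertion says that its determinant is nonnegative. □

### 4.1 A Reversible Chain on a Grid

The states are the cells $(j,t)$ of an $m\times m$ grid. With probability $\rho$ the row $j$ is retained, and otherwise it is redrawn uniformly. The column $t$ is redrawn uniformly and independently at every step. Thus $P$ is symmetric.

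Let $S$ consist of the functions $y_j+z_t$, so that $\dim S=2m-1$. For state-independent weights $\{c_k\}$, put
$$\mu_0=1-\sum_kc_k\beta^k,\qquad\mu_1=1-\sum_kc_k(\beta\rho)^k.$$

**Lemma 4.2.** *If $\mu_1\ge256\mu_0$ and $\xi$ does not fail, then*
$$\#\xi\ge\min\Big\{\frac{m^2}{16},\ \frac m{1024\mu_1}\Big\}.$$

*Proof.* Normalize $\xi$ to have sum 1. Call a function centered if its unweighted mean is zero. The matrix $I-A$ acts as $\mu_0$ on constants, as $\mu_1$ on centered row functions $y$, and as 1 on centered column functions $z$. Since $\mu_0\le\mu_1/256\le1/256$, Lemma 4.1 gives
$$|\langle\mathbf 1,y\rangle_\xi|\le\tfrac18\|y\|_\xi,\qquad|\langle\mathbf 1,z\rangle_\xi|\le\tfrac18\|z\|_\xi,\qquad|\langle y,z\rangle_\xi|\le2\sqrt{\mu_1}\,\|y\|_\xi\|z\|_\xi. \tag{4.1}$$

Let $D=2\#\xi/m$. At least half of the rows contain at most $D$ states of the support. Let $F(j,t)$ be the indicator of the support states in those rows. The first inequality in (4.1), applied to the centered indicator of those rows, gives $\langle\mathbf 1,F\rangle_\xi\ge3/8$.

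Let $a_j$, $b_t$ and $\bar b$ be the row means, column means and overall mean of $F$. Define the centered functions
$$y^s_j=F(j,s)-b_s,\qquad z^s_t=\mathbf 1\{t=s\}-1/m.$$
Then
$$F(j,t)=a_j+(b_t-\bar b)+\sum_{s=1}^my^s_jz^s_t. \tag{4.2}$$
Here $a_j\le D/m$ and $|b_t-\bar b|\le1$. Moreover,
$$\sum_s(y_j^s)^2\le\sum_sF(j,s)+\sum_sb_s\le2D,\qquad\sum_s(z_t^s)^2\le1.$$
Average Eq. (4.2) under $\xi$, and use (4.1) and the Cauchy–Schwarz inequality. We obtain
$$\tfrac38\le D/m+\tfrac18+\sqrt{8D\mu_1}.$$
So either $D\ge m/8$ or $D\ge1/(512\mu_1)$, which is the assertion. □

*Proof of Prop. 2.3(a).* We may assume $H>256$. As $\rho$ goes from 0 to 1, $\mu_1$ moves continuously from 1 to $\mu_0=1/H$. Choose $\rho$ with $\mu_1=256/H$, and apply Lemma 4.2 with $m=\lfloor(d+1)/2\rfloor$. □

### 4.2 A Deterministic Cycle

*Proof of Prop. 2.3(b).* Let $m=\lfloor\min\{d/2,\sqrt H\}\rfloor$, which we may assume is at least 2, and let $n=m^2$. Then $1-\alpha\le1/n$ and $\alpha\ge3/4$.

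Take a cycle of $nN$ states, and consider functions of the block index $j=\lfloor i/N\rfloor\in\mathbb Z_n$. On these functions $(Av)_j=\alpha v_{j+1}$. Summing $\xi$ within blocks preserves $q_\xi$ and cannot increase $\#\xi$. We therefore work on $\mathbb Z_n$, with $\sum_j\xi_j=1$.

Let $\omega=\exp(2\pi\sqrt{-1}/n)$. Let $S$ be the real subspace whose complex span is generated by the characters $j\mapsto\omega^{aj}$, where $|a|\le m/2$ or $a$ is a multiple of $m$. Then $\dim S\le2m$. These characters are eigenvectors of $I-A$, with eigenvalues $\mu_a=1-\alpha\omega^a$.

Write $\delta_a=|1-\omega^a|$, so that $\operatorname{Re}\mu_a=1-\alpha+\alpha\delta_a^2/2$. Every nonzero $k\in\mathbb Z_n$ equals $b-a$ for some $|a|\le m/2$ and some multiple $b$ of $m$. We have $\delta_a^2\le\pi^2/m^2\le10/n$ and $\delta_b\le\delta_a+\delta_k$. Consequently,
$$\operatorname{Re}\mu_a\le\frac6n,\qquad\operatorname{Re}\mu_b\le\frac{11}n+\delta_k^2,\qquad|\bar\mu_a+\mu_b|\ge|\mu_a-\mu_b|=\alpha\delta_k.$$

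Suppose $\xi$ does not fail, and let $\hat\xi(k)=\sum_j\xi_j\omega^{kj}$. Lemma 4.1 gives
$$|\hat\xi(k)|^2\le\frac{24}{\alpha^2n}\Big(1+\frac{11}{n\delta_k^2}\Big),\qquad k\ne0.$$
Parseval's identity and the classical formula $\sum_{k=1}^{n-1}\delta_k^{-2}=(n^2-1)/12$ now yield
$$\frac n{\#\xi}\le n\sum_j\xi_j^2=\sum_k|\hat\xi(k)|^2\le1+\frac{46}{\alpha^2}<83.$$
Thus $\#\xi>m^2/83$. A disjoint union of $\lfloor d/(2m)\rfloor$ copies needs $\Omega(dm)$ states. □

## 5 State-Dependent Weights

Proposition 2.3(c), proved in Appendix A, shows that state-dependent weights do not improve the worst-case order. In an individual problem they can help greatly. The number of states needed for monotonicity always lies between $d$ and $d(d+1)/2$, so the gain in the following example has the largest possible order.

**Example 5.1.** Take the grid of Section 4.1, with $m$ fixed and $d=2m-1$. Set
$$\rho=\beta^{511},\qquad N=\lceil23(1-\beta)^{-1/2}\rceil,\qquad a_k=1-\beta^k,\qquad b_k=1-\beta^{512k}.$$
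As $\beta\to1$, we have $a_N^2/b_1\to529/512$ and $b_N\to0$. Fix $\beta$ so that $a_N^2>b_1$ and $b_N\le1/(64m)$.

For $k\le N$ we have $b_k/a_k=\sum_{l=0}^{511}\beta^{lk}\ge256$. Hence every state-independent $\mathbf c$ with lookahead at most $N$ satisfies $256\mu_0\le\mu_1\le1/(64m)$. By Lemma 4.2, it needs at least $m^2/16>d^2/64$ states.

Now use $T$ on the first row, with weight $1/m$ per state. Use $T^N$ on the diagonal, with weight $\gamma/m$ per state, where $\gamma=a_N/2$. At the common state $(1,1)$, add the weights and mix the two mappings in proportion. This uses exactly $d$ states.

Write $v\in S$ as $y_j+z_t$ with $z$ centered. Let $\bar y$ be the mean of $y$, and let $Y,Z$ be the root mean squares of $y,z$. Then
$$(v-\beta^kP^kv)(j,t)=b_ky_j-(b_k-a_k)\bar y+z_t.$$
The first row contributes to $q_\xi(v)$ the amount
$$b_1y_1^2-(b_1-a_1)y_1\bar y+Z^2\ge Z^2-\tfrac14b_1Y^2.$$
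The diagonal contributes $\gamma$ times
$$b_NY^2-(b_N-a_N)\bar y^2+\frac{1+b_N}m\sum_jy_jz_j+Z^2\ge a_NY^2-2YZ.$$
Adding the two contributions gives
$$q_\xi(v)\ge(Z-\gamma Y)^2+\tfrac14(a_N^2-b_1)Y^2,$$
which is positive for $v\ne0$. So $\xi$ is monotone. □

## 6 Discussion

For monotonicity on general chains, the number of states is now determined up to an absolute constant. For contraction, and for deterministic chains, a factor $\log(2dH)$ remains between our bounds, and we do not know whether it is necessary.

The constructions use the transition model, and they count states rather than simulation samples. They therefore address a different question from statistical bounds such as those of [MPW20]. The contractive weights can be very uneven, and we claim the error bound (2.1) only for the construction of Section 3.1. The lower bounds concern monotonicity and every property that implies it. They do not exclude convergence of a particular algorithm, in a particular basis, with fewer states.

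## Appendix A: Proof of Prop. 2.3(c)

Since $\beta^N\le1/(1+N(1-\beta))$, we have $H_N\le1+1/(N(1-\beta))$. Let
$$m=\Big\lfloor\min\Big\{\frac d2,\ \frac1{N(1-\beta)}\Big\}\Big\rfloor.$$
By the reductions in Section 4, we may assume $m\ge5$. It suffices to construct an instance of dimension at most $2m$ on which every $\xi$ with $\#\xi\le\delta m^2/2$ fails, where $\delta=10^{-6}$. Taking $\lfloor d/(2m)\rfloor$ copies then proves the result.

**The instance.** The states are pairs $(j,t)$, with $1\le j\le m$ and $t\in\mathbb Z_{mN}$. The clock $t$ advances by one at each step. The row $j$ is retained with probability $\rho=1-5/(mN)$, and otherwise it is redrawn uniformly.

Divide the clock into $m$ consecutive blocks of length $N$, and let $b(t)$ be the block containing $t$. With $\mathbf e_b$ denoting a coordinate vector of $\Re^m$, define
$$z_0=0,\qquad z_{t+1}=z_t+\frac{\mathbf e_{b(t)}-\mathbf 1/m}{N\sqrt m}.$$
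This sequence has period $mN$. Each $\sqrt m\,z_t$ is obtained by centering a vector in $[0,1]^m$. Hence $z_t\perp\mathbf 1$, $|z_t|\le1/2$, and every entry of $z_t$ is at least $-1/\sqrt m$. Let $S$ consist of the functions $y_j+r'z_t$, with $y,r\in\Re^m$.

**A certificate of failure.** Let $\xi\ne0$ have $\#\xi\le\delta m^2/2$. We construct a vector-valued function $x$, with all coordinates in $S$, such that
$$x(i)'\big(x(i)-\beta^k(P^kx)(i)\big)<0\qquad\text{whenever }\xi_i>0,\ 1\le k\le N. \tag{A.1}$$
Multiplying by $\xi_ic_{ik}$ and summing then shows that $q_\xi$ is negative at some coordinate of $x$, whatever the weights $\mathbf c$.

Call a row *light* if it contains at most $\delta m$ support states, and *heavy* otherwise. At least half of the rows are light. For a light row $j$, let $U_j$ be the set of blocks that meet $\{t,\dots,t+N-1\}$ for some support state $(j,t)$. Then $|U_j|\le2\delta m$. Define
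$$(a_j,u_j)=\begin{cases}(5,\ 220\,\mathbf 1_{U_j}/\sqrt m),&j\text{ light},\\(1,\ 0),&j\text{ heavy},\end{cases}\qquad x(j,t)=(a_j,\ u_j+z_t).$$
We have $|u_j|\le1/2$. The averages over rows satisfy $3\le\bar a\le5$ and $|\bar u|\le1/2$.

Fix a support state $(j,t)$ and $k\le N$, and put $\theta=k/(mN)\le1/5$. At this state,
$$x'(P^kx-x)=(u_j+z_t)'(z_{t+k}-z_t)+(1-\rho^k)R,$$
where $R=a_j(\bar a-a_j)+(u_j+z_t)'(\bar u-u_j)$. The definitions give
$$z_t'(z_{t+k}-z_t)\ge-\theta,\qquad\tfrac52\theta\le1-\rho^k\le5\theta.$$

If $j$ is heavy, then $|x|^2\le5/4$ and $R\ge7/4$. Therefore
$$x'(P^kx-x)\ge\tfrac{27}8\theta>2\theta|x|^2.$$

If $j$ is light, then $|x|^2\le26$ and $R\ge-11$. By the choice of $U_j$,
$$u_j'(z_{t+k}-z_t)=220\,\theta\,(1-|U_j|/m)\ge110\,\theta.$$
Therefore
$$x'(P^kx-x)\ge(110-1-55)\theta>2\theta|x|^2.$$

In both cases $x'P^kx>(1+2\theta)|x|^2$. Since $1-\beta\le1/(mN)$, we have $\beta^k(1+2\theta)\ge(1-\theta)(1+2\theta)\ge1$. This proves Eq. (A.1). □
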